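# TempLe Revisited: A Short Proof of Sample Efficiency for Multi-task RL with Transition Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Yin and Huang (2021) bound the sample complexity of O-TempLe, a multi-task reinforcement learning algorithm that shares data among state-action pairs whose dynamics agree up to a permutation. We give a short, self-contained proof of their bound. Each mistake is charged, with a discounted weight, to the next visit to an unknown pair or to the end of the task. This replaces the simulation lemma, the truncation of the horizon and the generic PAC-MDP theorem. The proof needs neither a finite diameter nor a minimum task length. The theorem is false exactly as printed, so we prove it with two corrections to the sharing of data and one to the definition of the ranking gap. Counterexamples show that the bound fails if any one correction is undone.

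## 1 Introduction

In *multi-task reinforcement learning (MTRL)*, an agent meets a sequence of Markov decision processes (MDPs) and tries to avoid learning the same thing twice. Sun, Yin and Huang (2021), henceforth SYH, propose to reuse *transition templates*: transition vectors sorted in decreasing order, together with their rewards. Their main result (SYH, Theorem 3) concerns $T$ tasks with $S$ states, $A$ actions, $G$ templates in total and a gap parameter $\omega$. It states that, with high probability, their algorithm O-TempLe is $\epsilon$-optimal on all but

$$
\tilde{\mathcal O}\left(\frac{SG\,V_{\max}^3}{\epsilon^3(1-\gamma)^3}+\frac{TSA\,V_{\max}}{\omega^2\epsilon(1-\gamma)}\right) \tag{1}
$$

steps. Precise estimation is thus paid for once per template, while each state-action pair pays only for rough identification.

Three issues stand between the printed statement and a proof. *(1) Delayed sharing.* The analysis treats an observation as immediately available to every pair with the same template. The pseudo-code holds it back until the task ends. *(2) Sorting bias.* The analysis treats pooled observations as fresh samples, although they were used to choose their own permutation. For example, the more frequent face in $n$ tosses of a fair coin has expected frequency $1/2+\Theta(n^{-1/2})$, and averaging many such batches does not remove the excess. *(3) Near ties.* The ranking gap ignores small differences between probabilities, but these differences can add up over the states. Each issue alone invalidates (1).

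Once they are corrected, the bound has a short proof. Call a step a *break* if it visits an unknown pair or ends a task, and let $d_t$ be the wait from step $t$ to the next break. If the estimates are accurate, a mistake at step $t$ forces the conditional mean of $\gamma^{d_t}$ above $\epsilon/(2V_{\max})$. On the other hand, **the weights $\gamma^{d_t}$ charged to any one break sum to at most $1/(1-\gamma)$**. It therefore suffices to count breaks.

**Summary of Contributions:** **(1)** We prove the full bound (1) for the corrected statement, from three short lemmas. **(2)** We remove the assumptions on diameter and task length. **(3)** We show that none of the three corrections can be dropped. In particular, no algorithm attains (1) with the printed ranking gap.

## 2 Related Work

**PAC-MDP Analysis.** The principle that a learner is either near-optimal or likely to reach an unknown pair is due to Kearns and Singh (2002), and it underlies RMax (Brafman and Tennenholtz 2002). Following Kakade (2003), Strehl, Li and Littman (2006; 2009) turn it into a generic theorem. They compare the environment with a known-state MDP over a truncated horizon and count escapes from the known set. Our Lemma 7 is an untruncated form of this principle. Discounted visits to unknown pairs also appear in Jiang's lecture notes on RMax.

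**Dynamics That Agree up to a Permutation.** Asadi et al. (2019) use sorted transition vectors within a single task. They show that sorting is non-expansive in $\ell_1$, and we use the $\ell_2$ analogue. Maillard and Talebi (2024) refine confidence sets by merging samples whose matching is unambiguous. Neither work gives a multi-task bound.

**Probabilistic Tools.** Lemma 5 is a known inequality, and we include its proof for completeness. It uses the hyperbolic-cosine supermartingale of Pinelis (1994), in the time-uniform manner of Howard et al. (2020). Our passage from expectation to high probability is a discrete form of the moment argument of Khas'minskii (1959). Sorting bias is removed by ordinary sample splitting, and our lower bound for all algorithms uses Le Cam's two-point method.

**Comparison with the Proof of SYH.** Theirs is the only earlier argument for (1) that we know of. It has five lemmas, including a coverage lemma whose proof is referred to Brunskill and Li (2013). It also imports a vector concentration inequality, the simulation lemma and a multi-task adaptation of the generic PAC-MDP theorem. We keep the design of their algorithm and their way of counting unknown visits, but invoke none of these results. Beyond elementary inequalities, our upper bound uses only Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $a>0$ with probability at most $1/a$.

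## 3 Preliminaries and Notations

**Standard RL Notations.** There are $T$ tasks, with arbitrary fixed finite lengths and a common discount factor $\gamma\in(0,1)$. If the tasks are drawn at random, we condition on the draw. Each task has $S$ states and at most $A$ actions. Smaller tasks are padded with unreachable states, whose pairs are ignored when counting templates. Rewards lie in $[0,1]$ and may be random. We write $V_{\max}=1/(1-\gamma)$, and $V^*,Q^*$ for the optimal values of the current task.

A *pair* $x$ is a state and an action in a specified task, so there are at most $TSA$ pairs. Its *dynamics* $\theta_x=(p_x,r_x)\in\mathbb R^{S+1}$ consist of its next-state distribution and its mean reward.

Steps $t=1,2,\dots$ are numbered consecutively across tasks. At step $t$ the agent is in state $s_t$, plays a pair $x_t$, and observes $z_t=(e_{s'},R_t)$. Here $e_{s'}$ is the indicator vector of the next state and $R_t$ is the reward. Let $\mathcal F_t$ be the history just before this observation, including $x_t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Then

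$$
\mathbb E_t z_t=\theta_{x_t},\qquad \|z_t-\theta_{x_t}\|_2\le\sqrt3 .
$$

**Sample Complexity.** Step $t$ is a *mistake*, or non-$\epsilon$-optimal, if the agent's policy has value less than $V^*(s_t)-\epsilon$ at $s_t$. The policy may mean either the current stationary policy or, as in Kakade (2003), the learning algorithm continued forever in the current task. All our results hold under both conventions. We assume $0<\epsilon<V_{\max}$, since there are no mistakes for larger $\epsilon$.

## 4 Learning with Templates

The notions and the algorithm in this section are those of SYH, apart from the corrections marked (C1)–(C3).

### 4.1 Transition Templates and Their Gaps

**Definition 1 (Transition Template).** The template of $x$ is $g_x=(\mathrm{desc}(p_x),r_x)$, where $\mathrm{desc}$ sorts a vector in non-increasing order. Let $G$ be the number of distinct templates, and let $k\le S$ bound the number of nonzero entries of every $p_x$.

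**Definition 2 (Gaps).** Put $\rho((p,r),(p',r'))=\|p-p'\|_2+|r-r'|$. A number $\tau>0$ is a *template gap* if distinct templates are at $\rho$-distance at least $\tau$. A number $\nu\in(0,1]$ is a *ranking gap with tolerance $\eta$* if, in every template, each difference between adjacent probabilities is either at least $\nu$ or at most $\eta$.

Every finite family of tasks has such gaps. We set

$$
\alpha=\frac{\epsilon(1-\gamma)}{4V_{\max}},\qquad
\eta=\frac{\alpha}{8k^2},\qquad
\omega=\max\left\{\min(\tau,\nu),\ \frac{\epsilon(1-\gamma)}{\sqrt S\,V_{\max}}\right\}.
$$

The formula for $\omega$ is that of SYH.

**(C1)** The tolerance $\eta$ has order $\alpha/k^2$, where SYH allow order $\alpha/\sqrt S$. Up to constants, this loses nothing when $k=O(S^{1/4})$, as in their mazes.

### 4.2 Empirical Estimation of Templates

For a confidence level $\delta\in(0,1)$, let

$$
L=\ln\frac{8TSA}{\delta},\qquad
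m_s=\left\lceil\frac{216L}{\omega^2}\right\rceil,\qquad
m=\left\lceil\frac{24(S+1)L}{\alpha^2}\right\rceil .
$$

Both thresholds have the orders chosen by SYH.

The mean $\tilde\theta_x$ of the first $m_s$ observations of $x$ is its *rough estimate*. Let $\sigma_x$ be a permutation that sorts the first $S$ coordinates of $\tilde\theta_x$ in non-increasing order and fixes the reward coordinate. The vector $\sigma_x\tilde\theta_x$ is used to assign $x$ to a *group*, after which $x$ is called *identified*. Each group has a *centre*, which is the mean of $\sigma_x\tilde\theta_x$ over its members, and a *pool* of permuted observations. Groups persist across tasks.

**(C2)** Only observations made after identification enter a pool, and they are permuted by the fixed $\sigma_x$. The printed pseudo-code pools counts sorted by their own values.

**(C3)** Each such observation enters the pool once and is immediately available to all members. In the printed pseudo-code, a pair reads the pool only when it is identified, and writes its counts back at the end of the task.

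### 4.3 O-TempLe: Online Template Learning

A pair of the current task is *known* if it is identified and its group's pool has at least $m$ entries. To *plan*, the agent sets $\hat\theta_x=(\hat p_x,\hat r_x)=\sigma_x^{-1}(\text{mean of the pool})$ for each known $x$. It then solves the RMax equations

$$
Q(x)=\begin{cases}\hat r_x+\gamma\,\hat p_x\cdot V,& x\text{ known},\\ V_{\max},& x\text{ unknown},\end{cases}
\qquad V(s)=\max_aQ(s,a), \tag{2}
$$

and adopts a deterministic greedy policy. By contraction, (2) has a unique solution, and $0\le V\le V_{\max}$.

> **Algorithm 1: O-TempLe with (C2) and (C3).** Plan at the start of every task. At each step $t$:
>
> 1. Play the greedy pair $x=x_t$ and observe $z_t$.
> 2. If $x$ is already identified, append $\sigma_xz_t$ to the pool of its group.
> 3. Otherwise, if this is the $m_s$-th visit to $x$, identify it. Add $x$ to the group whose centre is nearest to $\sigma_x\tilde\theta_x$, provided the $\rho$-distance is less than $\tau/2$. If there is no such group, put $x$ in a new group with an empty pool.
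> 4. If the set of known pairs has grown, plan again.

When $\min(\tau,\nu)<\omega$, the algorithm falls back to RMax, as in SYH. That is, every pair is identified from the start, in a group of its own, with $\sigma_x$ the identity.

## 5 Theoretical Analysis

**Theorem 3 (Sample Complexity of O-TempLe).** *Let $\tau$ be a template gap and $\nu$ a ranking gap with tolerance $\eta$. With probability at least $1-\delta$, the number of mistakes that Algorithm 1 makes over all $T$ tasks is*

$$
O\left(\left(\frac{SG\,V_{\max}^3}{\epsilon^3(1-\gamma)^3}+\frac{TSA\,V_{\max}}{\omega^2\epsilon(1-\gamma)}\right)\ln\frac{8TSA}{\delta}\,\ln\frac4\delta\right),
$$

*where the implied constant is absolute.*

**Remark.** (1) The tasks may be arbitrarily short and need not be communicating. (2) The factor $\ln\frac1{\epsilon(1-\gamma)}$ in the original analysis, which comes from truncating the horizon, does not appear. (3) Exact ties between transition probabilities are allowed.

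**Proof Sketch.** One concentration inequality (Lemma 5) handles both the rough estimates and the pools. It shows that the model is accurate and, when data are shared, that there are at most $T+TSAm_s+Gm$ breaks (Lemma 6). Summing the Bellman equation up to the next break shows that a mistake makes $\mathbb E_t\gamma^{d_t}$ large (Lemma 7). A geometric series then bounds the expected number of remaining mistakes after any history, and this gives an exponential tail. Appendix A contains the complete proof.

**Comparison with the Printed Statement.** Theorem 3 has the same bound as SYH and drops two of their hypotheses. Its other differences are (C1)–(C3), which the following result justifies.

**Proposition 4 (Necessity of the Corrections).** *Let $\gamma=1/2$ and $\delta=1/10$. The bound (1) fails in each of the following cases, even for tasks of finite diameter and arbitrarily large length.*

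*(a) The tolerance is $c\,\epsilon(1-\gamma)/(\sqrt S\,V_{\max})$ for any fixed $c>0$, or even $64\,\epsilon(1-\gamma)/(S^2V_{\max})$. In this case (1) fails for every algorithm.*

*(b) Algorithm 1 also pools the $m_s$ permuted observations that were used for identification.*

*(c) Sharing is delayed as in the printed pseudo-code, whether or not the identification observations are pooled.*

The proof is in Appendix B. By (a), our tolerance with $k=S$ is optimal up to a constant factor at $\gamma=1/2$.

## 6 Conclusion and Discussion

After the three corrections, the O-TempLe bound follows from one concentration inequality, one telescoping sum and one geometric series. Templates enter only in Lemma 6. The rest of the proof applies to any learner that plans by (2), changes its plan only after breaks, keeps an accurate model and has a bounded number of breaks. We have not treated FM-TempLe, the finite-model extension in SYH, whose model identification phase needs its own analysis.

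## Appendix A: Proof of the Main Theorem

Step $t$ is a *break* if $x_t$ is unknown when it is played, or if $t$ is the last step of a task. Let $d_t\ge0$ be the least integer such that $t+d_t$ is a break. A visit to a known pair cannot enlarge the known set. Hence steps $t,\dots,t+d_t$ lie in the same task and use the same plan.

Step $t$ is *accurate* if the plan in use satisfies $\|\hat\theta_x-\theta_x\|_1\le\alpha$ for all known $x$. The events that step $t$ is a break, is accurate, or is a mistake all belong to $\mathcal F_t$.

Put $U=T+TSAm_s+Gm$, or $U=T+TSAm$ in the fallback case. In the fallback case $\omega=4\alpha/\sqrt S$, so $m=O(L/\omega^2)$. Since $\omega\le1$, in both cases

$$
U=O\left(L\left(\frac{SG}{\alpha^2}+\frac{TSA}{\omega^2}\right)\right). \tag{3}
$$

**Lemma 5 (Concentration).** *Let $J_t\in\{0,1\}$ be $\mathcal F_t$-measurable. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable vectors with $\mathbb E_t\xi_t=0$ and $\|\xi_t\|_2\le\sqrt3$. Put $n_t=\sum_{i<t}J_i$ and $Y_t=\sum_{i<t}J_i\xi_i$. For any $u>0$, with probability at least $1-2e^{-L}$, we have $\|Y_t\|_2\le un_t$ whenever $n_t\ge6L/u^2$.*

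*Proof.* Let $c=\sqrt3$ and $\lambda=u/3$. By its power series, $v\mapsto\cosh(\lambda\sqrt v)$ is increasing and convex on $[0,\infty)$. For any vector $y$,

$$
\|y+\xi_t\|_2^2\le\|y\|_2^2+2\langle y,\xi_t\rangle+c^2 .
$$

The right side lies between $(\|y\|_2-c)^2$ and $(\|y\|_2+c)^2$, and its conditional mean is their midpoint. Bounding the convex function by its chord gives

$$
\mathbb E_t\cosh(\lambda\|y+\xi_t\|_2)\le\cosh(\lambda\|y\|_2)\cosh(\lambda c)\le\cosh(\lambda\|y\|_2)\,e^{u^2/6}.
$$

So $\cosh(\lambda\|Y_t\|_2)\,e^{-n_tu^2/6}$ is a nonnegative supermartingale started at $1$. If the conclusion fails at time $t$, its value is at least $\frac12e^{n_tu^2/6}\ge\frac12e^L$. Apply Ville's inequality. ∎

**Lemma 6 (Estimation).** *With probability at least $1-\delta/2$, every step is accurate and there are at most $U$ breaks.*

*Proof.* Apply Lemma 5 to the first $m_s$ visits of each pair, with $\xi_t=z_t-\theta_{x_t}$ and $u=\omega/6$. For each $j\le TSA$, apply it also to the steps that feed the $j$-th pool created, with $u=\alpha/(2\sqrt{S+1})$. Here we take $\xi_t=\sigma_{x_t}(z_t-\theta_{x_t})$ on those steps and $\xi_t=0$ on the others. This is legitimate because, by (C2), the pool and the permutation are chosen before $z_t$ is seen.

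Outside an event of probability at most $4TSAe^{-L}=\delta/2$, both of the following hold.

- (i) Every rough estimate satisfies $\|\tilde\theta_x-\theta_x\|_2\le\omega/6$.
- (ii) Whenever a pool has at least $m$ entries, its mean is within $\ell_1$-distance $\alpha/2$ of a convex combination of the vectors $\sigma_y\theta_y$ of its group's members $y$.

For (ii) we used $\|\cdot\|_1\le\sqrt{S+1}\,\|\cdot\|_2$. In the fallback case, (ii) gives accuracy and each pair is played at most $m$ times while unknown, so we are done. Assume now that $\omega=\min(\tau,\nu)$.

*Grouping.* By the rearrangement inequality, sorting two vectors does not increase their $\ell_2$-distance. So (i) gives

$$
\|\sigma_x\tilde\theta_x-g_x\|_2\le\omega/6, \tag{4}
$$

and hence $\rho(\sigma_x\tilde\theta_x,g_x)\le\sqrt2\,\omega/6<\tau/4$. Suppose inductively that two identified pairs share a group exactly when they share a template. By convexity, each centre is at distance less than $\tau/4$ from its group's template. A new sorted estimate is therefore closer than $\tau/2$ to the centre for its own template, if there is one, and farther than $\tau/2$ from every other centre. This continues the induction. In particular, there are at most $G$ groups.

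*Counting.* A visit to an unknown pair either is among the first $m_s$ visits to that pair or, by (C3), adds an entry to a pool with fewer than $m$ entries. With the $T$ final steps, this gives at most $TSAm_s+Gm+T=U$ breaks.

*Accuracy.* By (i) and (4), $\|\sigma_x\theta_x-g_x\|_2\le\omega/3<\nu$. So for each $i\le S$, the $i$-th coordinates of $\sigma_x\theta_x$ and $g_x$ are two entries of $\mathrm{desc}(p_x)$ that differ by less than $\nu$. Every adjacent difference between these two entries is then at most $\eta$. At most $k$ adjacent differences are nonzero, so the two entries differ by at most $k\eta$. Both entries vanish for all but at most $2k$ indices $i$, and the reward coordinates agree. Thus

$$
\|\sigma_x\theta_x-g_x\|_1\le2k^2\eta=\alpha/4
$$

for every identified $x$. If $x$ is known, all members of its group have template $g_x$, so (ii) puts the pool mean within $3\alpha/4$ of $g_x$. The pool mean is therefore within $\alpha$ of $\sigma_x\theta_x$. Applying $\sigma_x^{-1}$ gives $\|\hat\theta_x-\theta_x\|_1\le\alpha$. ∎

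**Lemma 7 (A Mistake Predicts a Break).** *If step $t$ is accurate and is a mistake, then $\mathbb E_t\gamma^{d_t}>\epsilon/(2V_{\max})$.*

*Proof.* Let $Q,V$ be the solution of (2) in use at step $t$, and put $\beta=\alpha V_{\max}=(1-\gamma)\epsilon/4$. Accuracy gives

$$
|Q(x)-r_x-\gamma\,p_x\cdot V|\le\beta\qquad\text{for known }x. \tag{5}
$$

For unknown $x$, we have $Q(x)=V_{\max}\ge r_x+\gamma\,p_x\cdot V$. Let $\Delta=\max_s\,(V^*(s)-V(s))$. Then $Q^*(x)-Q(x)\le\beta+\gamma\Delta$ for every $x$. Hence $\Delta\le\beta+\gamma\Delta$, that is, $V^*\le V+\epsilon/4$.

On the event $\{d_t>i\}\in\mathcal F_{t+i}$, the pair $x_{t+i}$ is known and greedy for the same $Q$. On this event (5) gives

$$
V(s_{t+i})\le\beta+\mathbb E_{t+i}\big[R_{t+i}+\gamma V(s_{t+i+1})\big].
$$

Multiply by $\gamma^i\mathbf 1\{d_t>i\}$, apply $\mathbb E_t$, and sum over $i\ge0$. The values telescope, leaving $\gamma^{d_t}V(s_{t+d_t})\le\gamma^{d_t}V_{\max}$. The terms in $\beta$ total at most $\epsilon/4$. Therefore

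$$
V^*(s_t)\le\frac\epsilon2+\mathbb E_t\sum_{i<d_t}\gamma^iR_{t+i}+V_{\max}\,\mathbb E_t\gamma^{d_t}.
$$

Under either convention, the agent's policy generates these same rewards before the break and nonnegative rewards afterwards. So the middle term is at most its value, which is less than $V^*(s_t)-\epsilon$. ∎

**Proof of Theorem 3.** Let $I_t$ be the indicator that step $t$ is an accurate mistake preceded by fewer than $U$ breaks, and let $X=\sum_tI_t$. Each $I_t$ is $\mathcal F_t$-measurable. The very last step is a break, so on the event of Lemma 6, $X$ counts all the mistakes.

If $I_t=1$, then $t+d_t$ is one of the first $U$ breaks. The steps that lead to a given break have distinct values of $d_t$. Hence, on every trajectory,

$$
\sum_tI_t\gamma^{d_t}\le\frac U{1-\gamma}.
$$

By Lemma 7 and the tower property, for every $t$,

$$
\mathbb E_t\sum_{i\ge t}I_i\le\frac{2V_{\max}}\epsilon\,\mathbb E_t\sum_{i\ge t}I_i\gamma^{d_i}\le B:=\frac{2V_{\max}U}{\epsilon(1-\gamma)}. \tag{6}
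$$

Now write $\binom Xj=\sum_{t_1<\dots<t_j}I_{t_1}\cdots I_{t_j}$. Summing out $t_j,t_{j-1},\dots,t_1$ in turn with (6) gives $\mathbb E\binom Xj\le B^j$. By the binomial theorem,

$$
\mathbb E\Big(1+\frac1{2B}\Big)^X\le\sum_{j\ge0}2^{-j}=2 .
$$

Since $B\ge1$, we have $\ln(1+\frac1{2B})\ge\frac1{3B}$. Markov's inequality now gives $X\le3B\ln(4/\delta)$ with probability at least $1-\delta/2$. Together with Lemma 6, this shows that with probability at least $1-\delta$ there are at most

$$
\frac{6V_{\max}U}{\epsilon(1-\gamma)}\ln\frac4\delta
$$

mistakes. Substituting (3) and the value of $\alpha$ completes the proof. ∎

## Appendix B: Counterexamples

This appendix proves Proposition 4 and is not used in the proof of Theorem 3. Throughout, $\gamma=1/2$, $V_{\max}=2$ and $\delta=1/10$. We use two observations.

- Playing an action with $Q^*(s,a)<V^*(s)-\epsilon$ is a mistake under both conventions.
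- If all rewards are less than $1$, then (2) prefers any unknown action to any known one.

### B.1 Near Ties: Proof of Proposition 4(a)

Let $S$ be large and even, and take $\epsilon=S^{-2}$, $A=2$ and $T=S^4$. The reward is $1$ in states $i\le S/2$ and $0$ in the other states. Define

$$
p_i^\pm=\frac1S\pm\frac{8\epsilon(S+1-2i)}{S^2},\qquad i=1,\dots,S.
$$

In each task, one action has next-state distribution $p^+$ at every state, and the other has $p^-$. An independent fair coin decides which is which. Every task starts in state $1$.

All transition probabilities are at least $1/(2S)$, so the diameter is at most $2S$. Since $p^-$ is $p^+$ reversed, $G=2$ and $\tau=1$. Every adjacent difference equals

$$
\frac{16\epsilon}{S^2}=\frac{64\,\epsilon(1-\gamma)}{S^2V_{\max}},
$$

which for large $S$ is within either tolerance in (a). Thus $\nu=\omega=1$ is admissible, and (1) is $\tilde{\mathcal O}(S^7)$.

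Transitions do not depend on the state, so $V^*$ equals the reward plus a constant. The distribution $p^\pm$ puts mass $\frac12\pm2\epsilon$ on the rewarding states. The action with distribution $p^-$ therefore has $Q^*=V^*-2\epsilon$, and playing it is a mistake.

Consider any learner, with its random seed, if any, included in the history. Bounding relative entropy by the $\chi^2$-divergence gives

$$
\mathrm{KL}(p^\pm\,\|\,p^\mp)\le S\cdot(16\epsilon/S)^2\cdot2S=512\epsilon^2 .
$$

Let $n=\lfloor1/(1024\epsilon^2)\rfloor$, and condition on the earlier tasks. By the chain rule and Pinsker's inequality, the laws of the first $n$ observations of a task under the two coin outcomes are within total variation distance $1/2$. So each of the first $n$ actions is wrong with probability at least $1/4$.

Let $W\le Tn$ count these wrong actions over all tasks. Since $\mathbb EW\ge Tn/4$, we get $\Pr(W\ge Tn/8)\ge1/7>\delta$. But $Tn/8=\Omega(S^8)$, which exceeds (1). ∎

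### B.2 Sorting Bias: Proof of Proposition 4(b)

Take one task with states $1,2$ and $A=\lceil\epsilon^{-3}\rceil$ actions, and let $\epsilon\to0$. The base reward is $1/2$ in state $1$ and $0$ in state $2$.

- There are $A-1$ *fair* actions. They pay the base reward and move to a uniformly random state.
- There is one *safe* action. It pays the base reward plus $1/16+2\epsilon$, and moves to state $1$ with probability $1/4$.

Then $V^*(1)-V^*(2)=1/2$, and every fair action has $Q^*=V^*-2\epsilon$. We have $G=4$ and may take $\tau=\nu=1/4$. Thus $m_s=\Theta(\ln(1/\epsilon))$ and $m=o(Am_s)$.

As in Lemma 6, the grouping is correct with probability at least $1-\delta/2$. The claims below hold on this event, apart from a further probability $o(1)$.

There are $O(Am_s)$ visits to unknown pairs. While an unknown pair remains, each visit to a known pair is followed by a visit to an unknown pair with probability at least $1/4$. So all pairs become known, and the final plan is made, within $O(Am_s)$ steps. Each safe pair is alone in its group, and Lemma 5, applied to all its visits, shows that its estimate has error $O(\epsilon)$.

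At the time of the final plan, the pool of the fair actions at state $1$ has $\Theta(Am_s)$ entries. Consider its count in the first coordinate minus half its size.

- The $A-1$ identification batches contribute independent copies of $|\mathrm{Bin}(m_s,\frac12)-m_s/2|$. By Chebyshev's inequality, their sum is $\Theta(A\sqrt{m_s})$.
- The other entries contribute a symmetric random walk of $O(Am_s)$ steps. By Kolmogorov's maximal inequality, this is $o(A\sqrt{m_s})$.

The pooled transition vector is therefore $(\frac12+b,\frac12-b)$ with $b=\Theta(m_s^{-1/2})$, so $b/\epsilon\to\infty$. Moreover, some fair action at state $1$ ranks state $1$ first.

Suppose the final policy were safe in both states. Then (2) would give $V(1)-V(2)=\frac12+O(\epsilon)$. The $Q$-value of that fair action would exceed the $Q$-value of the safe action by

$$
\tfrac12\big(\tfrac14+b+O(\epsilon)\big)\big(\tfrac12+O(\epsilon)\big)-\tfrac1{16}-2\epsilon=\tfrac b4+O(\epsilon)>0,
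$$

which contradicts greediness. So the final policy plays a fair action in some state, and every step enters that state with probability at least $1/4$. With probability greater than $1/2$, the number of mistakes thus grows linearly with the task length, whereas (1) does not depend on the length. ∎

### B.3 Delayed Sharing: Proof of Proposition 4(c)

Take one long task with a single state and $A=\lceil\epsilon^{-3/2}\rceil$ actions, and let $\epsilon\to0$. One action pays $1/2$ and the others pay $0$. Then $G=2$ and $\omega=1/2$, so $m_s=\tilde\Theta(1)$, $m=\tilde\Theta(\epsilon^{-2})$, and (1) is $\tilde{\mathcal O}(\epsilon^{-3})$.

With delayed sharing, the pools contain nothing but identification observations until the task ends. Just after reading its pool, a pair therefore has a count of at most $(A+1)m_s$, which is at most $m/2$ for small $\epsilon$. It needs at least $m/2$ further visits of its own to become known. The agent plays unknown actions until none remain, and every play of a zero-reward action is a mistake. Hence there are at least $(A-1)m/2=\tilde\Omega(\epsilon^{-7/2})$ mistakes, which exceeds (1). ∎
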